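\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\numberwithin{equation}{section}

\title{Sharp Growth and Momentum Thresholds for\\ Adam with Decoupled Weight Decay (AdamD)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast subgradients may grow before the AdamD method of Ding, Xiao and Toh loses its convergence guarantee. AdamD uses a constant learning rate and vanishing momentum stepsizes $\theta_k$, and is known to converge on globally Lipschitz definable losses. We consider definable losses that are bounded below and whose exact and stochastic subgradients are $O(1+\norm{x}^\nu)$. We keep the stepsize conditions of the original analysis, and assume that $k\theta_k$ and $\log\theta_k/\log k$ have limits, possibly infinite. We prove that AdamD almost surely stays bounded and approaches stationarity, on all such problems and from all initial states, if and only if either $\nu<1$, or $\nu=1$ and $k\theta_k\to0$. The critical case $\nu=1$ contains least squares and two-layer ReLU networks with the usual Lipschitz losses. In this case SGD with the corresponding stepsizes always converges. In contrast, if $\liminf k\theta_k>0$, there is a two-parameter network on which AdamD with exact subgradients escapes to infinity from an open set of initial points. If eventually $\theta_k\ge k^{-\alpha}$ with $\alpha<1$, there is a one-dimensional online ridge regression on which AdamD is unbounded with positive probability from every distant initial point.
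\end{abstract}

\section{Introduction}
We study first-order methods for the regularized problem
\begin{equation}\tag{UOP}
\min_{x\in\Rn}\quad g(x):=f(x)+\frac\sigma2\norm{x}^2,
\end{equation}
where $\sigma>0$ and the loss $f$ is locally Lipschitz, but in general neither smooth nor convex. For this problem Ding, Xiao and Toh \cite{DXT} introduced a framework of Adam-family methods with decoupled weight decay. With a constant learning rate $\eta>0$ it reads
\begin{equation}\tag{AFMDW}\label{AFMDW}
m_{k+1}=(1-\theta_k)m_k+\theta_kg_k,\qquad
x_{k+1}=x_k-\eta H(v_{k+1})\odot(m_{k+1}+\sigma x_k).
\end{equation}
Here $g_k$ is a stochastic subgradient of $f$ at $x_k$, and $v_{k+1}$ is computed from the initial state and $g_0,\dots,g_k$. Their main instance, AdamD, takes
\begin{equation}
v_{k+1}=(1-\beta)v_k+\beta g_k^2,\qquad H(v)=(\sqrt v+\varepsilon)^{-1},\qquad \beta\in(0,1),\quad\varepsilon>0 .
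\end{equation}
Unlike AdamW \cite{LH}, it applies the preconditioner to the weight decay term too. We call the schedule $\{\theta_k\}$ \emph{admissible} if
\begin{equation}
\theta_k\in(0,1],\qquad \sum_k\theta_k=\infty,\qquad \theta_k\log k\to0 .
\end{equation}
For admissible schedules and $\eta\sigma<2\varepsilon$, it is shown in \cite{DXT} that AdamD converges on definable losses with uniformly bounded subgradients.\footnote{Numbered statements of \cite{DXT} refer to the arXiv version of October 2023. Algorithm 1 there prints a different bound on $\eta$. The proof uses Assumption 3.3(3), which for AdamD is $\eta\sigma<2\varepsilon$.} The reason is that $-m_k/\sigma$ asymptotically performs SGD with stepsizes $\theta_k/\sigma$, and $x_k$ follows it.

\paragraph{Existing works on stability}
Convergence theorems in nonsmooth optimization usually assume bounded iterates \cite{BP,DDKL}. Wang and Johansson \cite{WJ} derive boundedness of SGD from dissipativity, with two-layer networks under weight decay among their examples. Xiao, Hu and Toh \cite{XHT} obtain it for many methods, including single-timescale Adam, when the stepsizes are small enough. Dereich et al.\ \cite{DGJR} give a priori bounds for Adam on a class of quadratic problems. For \eqref{AFMDW}, \cite[Proposition 3.9]{DXT} gives boundedness when the subgradients are $O(1+\norm{x}^\nu)$ with $\nu<1$, the noise is uniformly bounded, and $H(v_k)$ is bounded away from zero.

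On the negative side, Adam with fixed moment parameters can fail to converge \cite{RKK,HM} and can diverge to infinity \cite{Zhang}. Counterexamples for AdamW appear in \cite{HM,WN}. Bai et al.\ \cite{Bai} relate spikes of Adam to the autonomous decay of $v_k$. Closest to our stochastic example, Ferbach et al.\ \cite{Fer} show that sparse gradients destabilize AdamW when the memory of the momentum grows with $k$. The idea that momentum can outlive the second-moment estimate is thus not ours. However, the instability in \cite{Fer} already occurs with bounded gradients, a setting in which AdamD is stable. These examples concern other iterations, and do not locate the limits of the guarantee in \cite{DXT}.

\paragraph{Challenges from unbounded subgradients}
Subgradients are unbounded for least squares, and typically for any network with a trained hidden layer. The preconditioner of AdamD then has no a priori lower bound, so $x_k$ may lag far behind $-m_k/\sigma$. One could hope that this is harmless, since normalization only shortens the steps. This leads to the following question.
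\begin{quote}
For which growth rates of the subgradients, and for which momentum schedules, does AdamD converge without an assumption of bounded iterates?
\end{quote}

\paragraph{Contributions}
Let $\cP_\nu$ be the class of definable problems with $f$ bounded below and growth exponent $\nu$ (Definition \ref{def:class}). Assume that the schedule is admissible and that $\eta\sigma<2\varepsilon$.
\begin{itemize}
\item {\bf Convergence up to linear growth}

AdamD converges globally on $\cP_\nu$ for $\nu<1$, and on $\cP_1$ if $k\theta_k\to0$. SGD with stepsizes $\theta_k/\sigma$ converges globally on $\cP_1$ without this extra condition (Theorem \ref{thm:pos}).

\item {\bf Divergence without noise}

If $\liminf k\theta_k>0$, there is a piecewise quadratic problem in $\cP_1$, in two variables, on which $\norm{x_k}$ grows linearly in $k$ from an open set of initial points (Theorem \ref{thm:det}). So the adaptive preconditioner can destroy the stability of the SGD iteration that AdamD is meant to follow.

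\item {\bf Divergence on convex problems in one variable}

If eventually $\theta_k\ge k^{-\alpha}$ with $\alpha<1$, AdamD is unbounded with positive probability on an online ridge regression, from all distant initial points. This covers the decay rate $(\log k)^{-3/2}$ used in the experiments of \cite{DXT}. If $\theta_k=k^{-1+o(1)}$, the same happens for a convex loss with any exponent $\nu>1$ close to $1$ (Theorem \ref{thm:sto}).

\item {\bf An exact classification}

If $k\theta_k$ and $\log\theta_k/\log k$ have limits, AdamD converges globally on $\cP_\nu$ exactly when $\nu<1$, or $\nu=1$ and $k\theta_k\to0$ (Theorem \ref{thm:main}).
\end{itemize}
The counterexamples are chosen after the hyperparameters. The stochastic one has a sample distribution with a continuous part, so it is not a finite sum.

\paragraph{Organization}
Section 2 fixes the setting. Section 3 proves the positive results, and Sections 4 and 5 construct the two counterexamples. Section 6 combines them, and Section 7 concludes.

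\section{Preliminaries}
\subsection{Notations}
Products $\odot$, powers and inequalities of vectors are taken coordinatewise. For a set $A$, let $\norm A=\sup_{z\in A}\norm z$. We write
\[
P_{s,t}=\prod_{i=s}^{t-1}(1-\theta_i),\qquad \rho=(1-\beta)^{-1/2}>1 .
\]

\subsection{Problem classes}
A conservative field for $f$ \cite{BP} is a graph-closed, locally bounded map $\D_f$ with nonempty compact values that obeys the chain rule: along every absolutely continuous curve, for almost every $t$, we have $\frac{d}{dt}f(x(t))=\inner{d,x'(t)}$ for all $d\in\D_f(x(t))$. A point $x$ is \emph{stationary} if $0\in\D_f(x)+\sigma x$. Definability refers to a fixed o-minimal structure on the real field \cite{vdDM}. Semialgebraic objects are definable in every such structure.

\begin{defin}\label{def:class}
For $\nu\ge0$, the class $\cP_\nu$ consists of the problems, in any dimension, with the following properties.
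\begin{enumerate}
\item $f$ is locally Lipschitz, definable and bounded below, and $\D_f$ is a definable convex-valued conservative field for $f$.
\item $g_k=\Phi(x_k,\zeta_k)$, where $\Phi$ is measurable, the $\zeta_k$ are i.i.d., and $\E\Phi(x,\zeta_0)\in\D_f(x)$ for all $x$.
\item For some $L$, both $\norm{\D_f(x)}$ and $\norm{\Phi(x,\zeta)}$ are at most $L(1+\norm x^\nu)$ for all $x$ and $\zeta$.
\end{enumerate}
A method is \emph{globally convergent} on a problem if, from every initial state $(x_0,m_0,v_0)$ with $v_0\ge0$, almost surely $\{x_k\}$ is bounded, its cluster points are stationary, and $\{g(x_k)\}$ converges. It is globally convergent on a class if it is so on every member.
\end{defin}

The finite sums of \cite[Assumption 5.1]{DXT} lie in $\cP_0$. Least squares on a finite data set lies in $\cP_1$. So does the training of both layers of a two-layer ReLU network on a finite data set, with a nonnegative Lipschitz definable loss. Since $g$ is coercive, $\{g(x_k)\}$ is unbounded whenever $\{x_k\}$ is.

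\subsection{Basic properties of the framework}
With $y_k=-m_k/\sigma$ as in \cite{DXT}, and $a_k=\eta\sigma H(v_k)$, the framework becomes
\begin{equation}\label{eq:xy}
y_{k+1}=(1-\theta_k)y_k-\theta_kg_k/\sigma,\qquad x_{k+1}=(1-a_{k+1})\odot x_k+a_{k+1}\odot y_{k+1}.
\end{equation}
The choice $a_k\equiv1$, $y_0=x_0$ is SGD on $g$ with stepsizes $\theta_k/\sigma$. We denote by $\bar a$ an upper bound for the entries of $a_k$. For AdamD, $\bar a=\eta\sigma/\varepsilon$.

We use the following case of \cite[Theorem 3.8]{DXT}, whose Sard hypothesis holds by \cite[Theorem 5]{BP}.

\begin{theo}[\cite{DXT}]\label{thm:DXT}
Let $f$ and $\D_f$ satisfy Definition \ref{def:class}(1), and let the schedule be admissible. Suppose that $g_k=d_k+\xi_{k+1}$, where $d_k\in\D_f(x_k)$ and $\{\xi_k\}$ is a uniformly bounded martingale difference sequence. Suppose also that there are constants with $0<\varepsilon_v\le H(v_k)\le M_v<2/(\eta\sigma)$ and $\sup_k\norm{x_k}\le M_x$ almost surely. Then almost surely all cluster points of $\{x_k\}$ are stationary and $\{g(x_k)\}$ converges.
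\end{theo}

\begin{lem}\label{lem:avg}
Let $s_0\in\mathbb R$ and $s_{k+1}=(1-\theta_k)s_k+\theta_k\xi_{k+1}$, with an admissible schedule and uniformly bounded martingale differences $\xi_k$. Then $s_k\to0$ almost surely.
\end{lem}
\begin{proof}
Apply Theorem \ref{thm:DXT} with $f=0$, $H=1$, $\eta=\sigma=1$ and $m_k=s_k$. The iterates $x_{k+1}=-s_{k+1}$ are uniformly bounded, and $0$ is the only stationary point.
\end{proof}

\begin{lem}\label{lem:box}
Let $0<a\le\bar a<2$ and $\Gamma=\max\{1,\bar a/(2-\bar a)\}$. If $|x|\le\Gamma R$ and $|y|\le R$, then $|(1-a)x+ay|\le\Gamma R$.
\end{lem}
\begin{proof}
For $a\le1$ use convexity. For $a>1$ use $(a-1)\Gamma+a\le\Gamma$.
\end{proof}

\section{Convergence with Sublinear and Linear Growth}
In this section the schedule is admissible and $0<a_k\le\bar a<2$. Let
\[
R_k=\max\{1,\norm{x_0},\norm{y_0},\dots,\norm{y_k}\},\qquad C_*=L(1+\sqrt n\,\Gamma)/\sigma .
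\]
For a problem in $\cP_\nu$ with $\nu\le1$, Lemma \ref{lem:box} and \eqref{eq:xy} give
\begin{equation}\label{eq:R}
\norm{x_k}\le\sqrt n\,\Gamma R_k,\qquad \norm{g_k}\le\sigma C_*R_k^\nu,\qquad R_{k+1}\le(1+C_*\theta_k)R_k .
\end{equation}
We first show by curve selection that problems in $\cP_1$ are automatically dissipative.

\begin{lem}\label{lem:diss}
For a problem in $\cP_1$ and any $\delta>0$, we have $\inner{d,x}\ge-\delta\norm x^2$ whenever $d\in\D_f(x)$ and $\norm x$ is large enough.
\end{lem}
\begin{proof}
Otherwise the norms of the violating points form an unbounded definable subset of $\mathbb R$, which contains a half-line. Definable choice gives violating pairs $(x(r),d(r))$ with $\norm{x(r)}=r$. By the monotonicity theorem \cite{vdDM}, $x(\cdot)$ is eventually $C^1$, and each $x_i'(r)$ has a limit in $[-\infty,\infty]$. By l'H\^opital's rule this is also the limit of the bounded function $x_i(r)/r$. Hence $x'(r)-x(r)/r\to0$. As $\norm{d(r)}=O(r)$, for almost all large $r$ we get
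\[
\frac{d}{dr}f(x(r))=\inner{d(r),x'(r)}\le-\delta r+o(r).
\]
This contradicts the lower bound on $f$.
\end{proof}

The next proposition shows that a separation of timescales suffices for boundedness.

\begin{prop}\label{prop:sep}
Consider a problem in $\cP_1$, and let $h_k=\min\{2-\bar a,\min_i a_{k+1,i}\}$. If $\theta_k/h_k\to0$ almost surely, then $\sup_kR_k<\infty$ almost surely.
\end{prop}
\begin{proof}
We have $x_{k+1}-y_{k+1}=(1-a_{k+1})\odot(x_k-y_{k+1})$ and $|1-a_{k+1}|\le1-h_k$. So $\Delta_k=\norm{x_k-y_k}/R_k$ satisfies
\[
\Delta_{k+1}\le(1-h_k)\Delta_k+(1+C_*)\theta_k .
\]
Since $\theta_k=o(h_k)$ and $\sum h_k=\infty$, it follows that $\Delta_k\to0$.

Let $d_k\in\D_f(x_k)$ be the conditional mean of $g_k$. The variables $\xi_{k+1}=-2\inner{g_k-d_k,y_k}/(\sigma R_k^2)$ are uniformly bounded martingale differences. Let $s_k\to0$ be their averages from Lemma \ref{lem:avg}, with $s_0=0$. Expanding the square in \eqref{eq:xy} gives
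\[
\norm{y_{k+1}}^2\le(1-\theta_k)\norm{y_k}^2-\frac{2\theta_k}\sigma\inner{d_k,y_k}+\theta_kR_k^2\xi_{k+1}+O(\theta_k^2R_k^2).
\]
Consider a sample path with $\Delta_k\to0$, $s_k\to0$ and $R_k\to\infty$. Lemma \ref{lem:diss} and $\Delta_k\to0$ give $-\inner{d_k,y_k}\le o(R_k^2)$. Also $R_{k+1}^2-R_k^2=O(\theta_kR_k^2)$. Hence $W_k=\norm{y_k}^2-R_k^2s_k$ satisfies
\[
W_{k+1}\le(1-\theta_k)W_k+\theta_k\,o(R_k^2)\le\max\{W_k,R_k^2/4\}
\]
for large $k$. Therefore $W_k\le R_k^2/4$ and $\norm{y_k}^2\le R_k^2/2$ for all large $k$. But $R_k\to\infty$ forces $\norm{y_k}=R_k$ infinitely often, a contradiction.
\end{proof}

\begin{theo}\label{thm:pos}
Let the schedule be admissible.
\begin{enumerate}
\item AdamD with $\eta\sigma<2\varepsilon$ is globally convergent on $\cP_\nu$ for every $\nu<1$.
\item AdamD with $\eta\sigma<2\varepsilon$ is globally convergent on each problem in $\cP_1$ for which $\limsup k\theta_k<1/C_*$. In particular, it is globally convergent on $\cP_1$ if $k\theta_k\to0$.
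\item Every instance of \eqref{AFMDW} with $0<\varepsilon_v\le H\le M_v<2/(\eta\sigma)$, including SGD, is globally convergent on $\cP_1$.
\end{enumerate}
\end{theo}
\begin{proof}
For $\nu<1$ we have $\norm{y_{k+1}}\le\max\{R_k,C_*R_k^\nu\}$, so $R_k\le\max\{R_0,C_*^{1/(1-\nu)}\}$. Thus $x_k$ and $g_k$, and for AdamD also $v_k$, obey deterministic bounds. Theorem \ref{thm:DXT} gives (1). It also gives global convergence on $\cP_0$ for the methods in (3).

Now let $\nu=1$. In (3), $h_k$ is bounded away from zero. In (2), \eqref{eq:R} gives $\sqrt{v_{k+1}}=O(R_k)$ and $R_k=O(k^\lambda)$ for some $\lambda<1$. Hence $\theta_k/h_k=O(\theta_kR_k)\to0$. In both cases the iterates are almost surely bounded by Proposition \ref{prop:sep}.

This bound is random, so we localize. Let $\chi$ be a compactly supported semialgebraic $C^1$ function equal to $1$ on the ball of radius $r$. The triple $(\chi f,\ \chi\D_f+f\nabla\chi,\ \chi\Phi+f\nabla\chi)$ is a problem in $\cP_0$, on which the method is globally convergent. On the event $\sup_k\norm{x_k}<r$ the two runs coincide. Taking the union over $r\in\mathbb N$ finishes the proof.
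\end{proof}

\section{Divergence with Exact Subgradients}
In this section $\eta,\sigma,\varepsilon>0$ and $\beta\in(0,1)$ are arbitrary, and the schedule is admissible with $\liminf k\theta_k>0$. We consider
\begin{equation}\label{eq:wedge}
f(u,w)=\frac L2\max\{0,\ w^2-\tau^2u^2\}.
\end{equation}
This is the perceptron loss of the diagonal linear network $z\mapsto z_1u^2+z_2w^2$ on one sample. The oracle returns $L(-\tau^2u,w)$ if $|w|>\tau|u|$, and $0$ otherwise. With the Clarke subdifferential as $\D_f$, the problem lies in $\cP_1$.

The orbit that we construct alternates between two phases. Outside the wedge $|w|\le\tau u$, the iterate descends slowly while the momentum builds up. Inside the wedge, $v_k$ decays geometrically and the momentum barely changes, so the iterate accelerates and overshoots the opposite side. The main difficulty is to keep the overshoot from becoming too small.

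Choose $\gamma\in(0,1]$ with $\theta_k\ge\gamma/(k+1)$ for all $k$. Then
\begin{equation}\label{eq:P}
P_{s,t}\le\Big(\frac{s+1}{t+1}\Big)^\gamma .
\end{equation}
Let $Q$ be a large integer power of $\rho$, and set
\begin{gather*}
\Psi=\rho-1,\qquad \omega=\frac{\gamma\Psi}{2(1+\gamma)},\qquad B=\frac{2\Psi}\eta,\qquad D_j=\frac{\eta\rho^{j+1}}{\rho-1},\\
q=Q^{-\gamma/4},\qquad L=Q^3,\qquad \tau=1-\frac{2+\omega}Q .
\end{gather*}
Note that $Q^{-1/2}\le q^2$ and $\omega+\Psi/(1+\gamma)=\Psi-\omega$. We run AdamD on a translate $f(\cdot-x^\circ)$, and write $x_k-x^\circ=(u_k,w_k)$.

\begin{defin}\label{def:land}
Let $X\in\{D_j:j\ge0\}$ with $\norm{x^\circ}\le2X$. Time $k$ is a \emph{landing of size $X$} if
\begin{gather*}
|u_k-X|\le qX,\qquad |w_k|-\tau u_k=\psi X/Q\ \text{ with }\ \psi\in[\omega/2,\Psi],\\
\norm{m_k}_\infty\le2LX/Q,\qquad \norm{\sqrt{v_k}}_\infty\le LX,\qquad k\le BX/Q^2 .
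\end{gather*}
\end{defin}

Below, $Q$ is taken large first, and then $X$ is taken large in terms of $Q$ and the schedule. Constants in $O(\cdot)$ depend only on $\eta,\sigma,\varepsilon,\beta,\gamma$. Terms $o(1)$ vanish as $X\to\infty$ with $Q$ fixed. By reflection we may assume that $w_k>0$ at a given landing.

\begin{lem}\label{lem:slow}
Let $k$ be a landing of size $X$, and let $t$ be the first later time with $w_t\le\tau u_t$. Then $2\eta(t-k)=(\psi+O(q^2))X/Q$, and $u_s,w_s=(1+O(q))X$ for $k\le s\le t$. Both entries of $\sqrt{v_t}$ are $(1+O(q))LX$, and $\norm{m_t}_\infty\le2LX$. Moreover, $\mu_1=-m_{t,1}/\sqrt{v_{t,1}}$ and $\mu_2=m_{t,2}/\sqrt{v_{t,2}}$ satisfy
\begin{equation}\label{eq:mu}
\mu_1,\mu_2=1+O(q^2),\qquad \mu_2-\tau\mu_1=\frac{2+\psi'}Q,\qquad \omega-O(q)\le\psi'\le\Psi-\omega+O(q).
\end{equation}
\end{lem}
\begin{proof}
Consider times $s$ from $k$ to $\min\{t,k+\lceil\psi X/(\eta Q)\rceil\}$. Before time $t$, as long as $u_s,w_s\in[X/2,2X]$, both entries of $|g_s|$ lie in $[LX/8,2LX]$. Then $|m_{s+1}|\le2LX$ and $\sqrt{v_{s+1}}\ge\sqrt\beta LX/8$, so the step has length $O(1)$. There are $O(X/Q)$ steps. By induction, $u_s$ and $w_s$ equal $(1+O(1/Q))u_k$ throughout.

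Suppose that $s<t$ and $s-k\ge XQ^{-3/2}$. Since $\norm{g_s-g_{s-i}}=O(Li)$ for $i\le s-k$, and $v$ is a geometrically weighted average, we have $\sqrt{v_{s+1}}=(1+o(1))|g_s|$. Also $P_{k,s+1}=O(q^2)$ by \eqref{eq:P}, so $m_{s+1}=Lu_k((-1,1)+O(q^2))$. The step is therefore $\eta(1,-1)+O(q^2)$. The first $XQ^{-3/2}$ steps contribute $O(q^2X/Q)$ in total. Hence, on the whole range,
\begin{equation}\label{eq:line}
(u_s,w_s)=(u_k,w_k)+\eta(s-k)(1,-1)+O(q^2X/Q).
\end{equation}
It follows that $w_s-\tau u_s=\psi X/Q-2\eta(s-k)+O(q^2X/Q)$. So $t$ lies in the range considered, and all claims except \eqref{eq:mu} follow.

Write $m_t=P_{k,t}m_k+\sum_{s=k}^{t-1}\pi_sg_s$, where the weights $\pi_s=\theta_sP_{s+1,t}$ sum to $1-P_{k,t}$. The first term is $O(q^2LX/Q)$. Let $A=\sum_s\pi_s(t-s)$. By \eqref{eq:line},
\[
\mu_1=1-P_{k,t}-\frac{\eta A}{u_t}+O(q^2/Q),\qquad \mu_2=1-P_{k,t}+\frac{\eta A}{w_t}+O(q^2/Q).
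\]
Furthermore, \eqref{eq:P} gives
\[
0\le A=\sum_{s=k}^{t-1}\sum_{i=k}^s\pi_i\le\sum_{s=k}^{t-1}P_{s+1,t}\le\frac{t+1}{1+\gamma}+1 .
\]
As $k=O(X/Q^2)$, the number $\bar\psi=2\eta AQ/X$ lies in $[0,\Psi/(1+\gamma)+O(q^2)]$. Thus $\mu_1,\mu_2=1+O(q^2)$ and $\mu_2-\mu_1=(\bar\psi+O(q))/Q$. Adding $(1-\tau)\mu_1$ gives \eqref{eq:mu} with $\psi'=\omega+\bar\psi+O(q)$.
\end{proof}

The next lemma follows the iterate across the wedge.

\begin{lem}\label{lem:flight}
In the setting of Lemma \ref{lem:slow}, define $j$ by $D_j=QX$. Then $t+j$ is a landing of size $QX$. For $k\le s\le t+j$ we have $u_s\ge X/2$ and $\norm{(u_s,w_s)}_\infty\le2QX$.
\end{lem}
\begin{proof}
We have $j=O(\log(QX))$, while $t$ is of order $X/Q$. So $\theta_s\log s\to0$ gives $P_{t,t+j}=1-o(1)$.

We argue by induction on $1\le i\le j$. Suppose that the iterates at times $t,\dots,t+i-1$ lie in the wedge and obey the stated bounds. Then $m_{t+i}=P_{t,t+i}m_t$ and $\sqrt{v_{t+i}}=\rho^{-i}\sqrt{v_t}\ge D_0Q^2/2$. Hence $\varepsilon/\sqrt{v_{t+i}}=O(Q^{-2})$ and $\sigma|x_{t+i-1}|/|m_{t+i}|=O(Q/L)=O(Q^{-2})$. The $i$-th step is thus $\eta\rho^i((\mu_1,-\mu_2)+O(Q^{-2}))$. Summing the steps,
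\[
(u_{t+i},w_{t+i})=(u_t,w_t)+(D_i-D_0)\big((\mu_1,-\mu_2)+O(Q^{-2})\big).
\]
The stated bounds persist. Since $u$ increases and $w$ decreases, $w_{t+i}\le\tau u_{t+i}$. For the other side of the wedge, \eqref{eq:mu} gives
\begin{equation}\label{eq:depth}
-w_{t+i}-\tau u_{t+i}=\big(\rho^{i-j}(2+\psi')-2+O(q)\big)X .
\end{equation}
For $i<j$ this is negative, because $(2+\Psi)/\rho=1+1/\rho<2$. This closes the induction.

For $i=j$, \eqref{eq:depth} equals $(\psi'+O(q))X\in[\omega X/2,\Psi X]$, which is the depth required of a landing of size $QX$. Also $u_{t+j}=(1+O(q^2))QX$. The entries of $|m_{t+j}|$ and $\sqrt{v_{t+j}}$ are at most $2LX$. Finally,
\[
t+j\le\frac{BX}{Q^2}+\frac{\Psi X}{\eta Q}+O(\log(QX))\le\frac{BX}Q .
\]
So all the conditions of Definition \ref{def:land} hold.
\end{proof}

\begin{theo}\label{thm:det}
Let $\eta,\sigma,\varepsilon>0$ and $\beta\in(0,1)$, and let the schedule be admissible with $\liminf k\theta_k>0$. There are $L>0$ and $\tau\in(0,1)$ such that AdamD on \eqref{eq:wedge}, with $m_0=v_0=0$, satisfies
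\[
0<\liminf_{k\to\infty}\frac{\norm{x_k}}k\le\limsup_{k\to\infty}\frac{\norm{x_k}}k<\infty
\]
for all $x_0$ in a nonempty open set. Moreover, for every bounded set of initial states $(x_0,m_0,v_0)$, there is a translate of \eqref{eq:wedge} on which this holds from all of them.
\end{theo}
\begin{proof}
Fix $Q$ and then $X$ large enough for the two lemmas. For $x^\circ=0$ and $m_0=v_0=0$, time $0$ is a landing of size $X$ for an open set of points $x_0$. Given a bounded set of states, enlarge $X$ and take $x^\circ=-(X,\tau X+\omega X/Q)$. Then time $0$ is a landing for each of these states.

By induction there are landings $k_\ell$ of size $Q^\ell X$ for all $\ell$. For $\ell\ge1$ the time $k_\ell$ is of order $Q^\ell X$, with constants that now depend on $Q$. By Lemma \ref{lem:flight}, so is $\norm{x_s-x^\circ}$ for $k_\ell\le s\le k_{\ell+1}$.
\end{proof}

\section{Divergence on Convex Problems in One Variable}
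In this section $\bar a=\eta\sigma/\varepsilon<2$, the schedule is admissible, and $m_0=v_0=0$. The variable is scalar, and
\begin{equation}\label{eq:ridge}
g_k=\sigma K_0\,\zeta_k\,|x_k|^{\nu-1}x_k ,
\end{equation}
where $\zeta_k$ equals $0$ with probability $1-p$ and is uniform on $[1,2]$ otherwise. Thus $f$ is a positive multiple of $|x|^{\nu+1}$, and for rational $\nu$ the problem lies in $\cP_\nu$. For $\nu=1$ it is ridge regression with label $0$ and the bounded, rarely active feature $\sqrt{\sigma K_0\zeta_k}$.

\subsection{Parameters and good hits}
The constants $C_1,\dots,C_4,z_0,z_1,M$ below depend only on $\eta,\sigma,\varepsilon,\beta$. After them we choose a small $\kappa\in(0,1/16]$, and set
\[
p=1-\rho^{-\kappa},\qquad K_0=2M/p .
\]

\begin{assumpt}\label{ass:sto}
One of the following holds.
\begin{enumerate}
\item[(i)] $\nu=1$, and $\theta_k\ge k^{-\alpha}$ for some $\alpha\in(0,1)$ and all large $k$.
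\item[(ii)] $1<\nu\le1+\kappa/8$, and $\theta_k=k^{-1+o(1)}$.
\end{enumerate}
\end{assumpt}

Put $\delta=\kappa(1-\alpha)/2$ in case (i) and $\delta=(\nu-1)/4$ in case (ii). Let $r=\nu\kappa+\delta$, so that $r\le1/8$.

We call the times $k_1<k_2<\cdots$ with $\zeta_k\neq0$ \emph{hits}. Let $X_\ell=|x_{k_\ell}|$ and $X_\ell^*=\max_{i\le\ell}X_i$. Let $\G_\ell$ be generated by $k_\ell$ and the samples before time $k_\ell$. Define $\bar\zeta_0=0$ and $\bar\zeta_{k+1}=(1-\theta_k)\bar\zeta_k+\theta_k\zeta_k$. By Lemma \ref{lem:avg}, $\bar\zeta_k\to3p/2$ almost surely.

For a given hit we abbreviate $k=k_\ell$, $X=X_\ell$, $K=K_0X^{\nu-1}$, $\zeta=\zeta_k$ and $J=k_{\ell+1}-k_\ell$. Primes denote values at the next hit. The hit is \emph{good} if
\[
\text{(G1) } k\le X^r,\qquad \text{(G2) } X^*_\ell\le2X^{4/3},\qquad \text{(G3) } \sqrt{v_k}\le3\sigma KX,\qquad \text{(G4) } \bar\zeta_k\ge p .
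\]
We only consider $\ell\ge\ell_0$, where $\ell_0$ is large and independent of $x_0$. At a good hit both $k\ge\ell_0-1$ and $X$ are then large. Unnumbered constants $c,C>0$ may depend on everything except $\ell_0$ and $x_0$.

At a good hit define
\[
S=|y_k|+X+\theta_kKX,\qquad b=\frac S{KX^2},\qquad Z=b\rho^J .
\]
By \eqref{eq:xy} we have $|y_k|\le2K_0(X^*_\ell)^\nu$. So (G2) and (G3) give
\begin{equation}\label{eq:b}
K_0^{-1}X^{-\nu}\le b\le X^{-1/2},\qquad \beta\le\frac{v_{k+1}}{(\sigma KX)^2}\le9-5\beta .
\end{equation}
For $1\le i\le J$ we have $\sqrt{v_{k+i}}=\rho^{1-i}\sqrt{v_{k+1}}$, and hence $a_{k+i}\le\eta\rho^{i-1}/(\sqrt\beta KX)$. Also $|y_{k+i}|\le2S$, and $|x_{k+i}|\le2\Gamma S$ by Lemma \ref{lem:box}. Consequently
\begin{equation}\label{eq:var}
\sum_{j=1}^i|x_{k+j}-x_{k+j-1}|\le C_1b\rho^iX,\qquad C_1=\frac{4\Gamma\eta}{(\rho-1)\sqrt\beta}.
\end{equation}
Set $z_0=\beta/(8C_1)$ and $z_1=\max\{1,z_0,408\rho/\eta\}$.

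Given $\G_\ell$, the sample $\zeta$ is uniform on $[1,2]$ and independent of $J$, and $\PP(J>j)=\rho^{-\kappa j}$ for integers $j\ge0$. Hence, conditionally on $\G_\ell$ and for $z\ge b$,
\begin{equation}\label{eq:Z}
(b/z)^\kappa\le\PP(Z>z)\le(\rho b/z)^\kappa,\qquad
\E[Z\one_{Z\le z_1}]=p\rho^\kappa b^\kappa\!\!\sum_{j\ge1:\,b\rho^j\le z_1}\!\!(b\rho^j)^{1-\kappa}\le C_4\kappa b^\kappa .
\end{equation}
Here we used $p\le\kappa\log\rho$, and $C_4=\rho z_1\log\rho/(1-\rho^{-1/2})$. For small $\kappa$, long jumps therefore outweigh all shorter ones. Finally, define the events
\[
B_\ell=\{|y_k|<MX\},\qquad E_\ell=\{\rho^J>k^{2/\kappa}\}\cup\big(B_\ell\cap\{Z>z_0\}\big).
\]
Outside $E_\ell$ we have $J=O(\log k)$, so $\sum_{i=k}^{k+J}\theta_i=o(1)$.

\subsection{Estimates between two hits}
We first show that a long jump moves the iterate outwards, and that a medium jump rarely ends near the origin.

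\begin{lem}\label{lem:jump}
Let $M$ be large enough. Consider a good hit with $|y_k|\ge MX$, and fix $J$ with $\rho^J\le k^{2/\kappa}$. If $Z>z_1$, then $X'\ge16X$. If $z_0<Z\le z_1$, then $\int_1^2(X/X')^{1/2}\,d\zeta\le C_2$.
\end{lem}
\begin{proof}
We claim that $\theta_kK\le1$. This is clear in case (i). In case (ii), $Z>z_0$ and \eqref{eq:b} give $X^{1/2}\le k^{2/\kappa}/z_0$. Hence $K=O(k^{1/2})$, which proves the claim. By symmetry let $y=y_k>0$. Then $S\le2y$, and $|y_{k+i}-y|\le3y/M$ for $1\le i\le J$.

Consider $1\le i\le J$ with $b\rho^{i-1}\le z_1$, so that $\rho^{i-1}\le z_1KX/M$. For large $M$ we get $\sqrt{v_{k+i}}\ge\sqrt\beta\sigma M/z_1\ge\varepsilon$. By \eqref{eq:var} we also get $|x_{k+i-1}|\le(1+C_1z_1)X\le y/4$. Together with \eqref{eq:b}, this yields
\begin{equation}\label{eq:early}
a_{k+i}<1,\qquad a_{k+i}\,y\ge\frac{\eta\rho^{i-1}y}{6KX}\ge\frac{\eta b\rho^{i-1}X}{12},\qquad y_{k+i}-x_{k+i-1}\ge\frac y2 .
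\end{equation}

Suppose that $Z>z_1$, and take the first $i$ with $b\rho^i>z_1$. By \eqref{eq:early}, the first $i$ steps are positive, and the last of them is at least $\eta z_1X/(24\rho)\ge17X$. So $x_{k+i}\ge16X$. A later step with $a_{k+j}\le1$ preserves this bound, because $y_{k+j}\ge16X$. To treat $a_{k+j}>1$, note that $|1-a|\le1$ at every step and that $y_{k+j}$ is monotone in $j\ge1$. Hence
\[
|x_{k+j-1}-y_{k+j}|\le|x_k-y_{k+1}|+|y_{k+1}-y_{k+j}|\le(1+10/M)y .
\]
It follows that $x_{k+j}\ge(1-3/M)y-(\bar a-1)(1+10/M)y\ge(2-\bar a-13/M)y$. This is at least $16X$ for large $M$.

Suppose that $z_0<Z\le z_1$. Then \eqref{eq:early} holds for all $i\le J$ and all $\zeta\in[1,2]$. Denote derivatives in $\zeta$ by dots. By \eqref{eq:b}, the logarithmic derivative of $\sqrt{v_{k+i}}$ is at least $\beta/9$. As $\sqrt{v_{k+i}}\ge\varepsilon$, we get $\dot a_{k+i}\le-\beta a_{k+i}/18$. Also $|\dot y_{k+i}|\le X\le y/M$. For $M\ge72/\beta$, differentiating \eqref{eq:xy} gives
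\begin{align*}
\dot x_{k+i}&=(1-a_{k+i})\dot x_{k+i-1}+\dot a_{k+i}(y_{k+i}-x_{k+i-1})+a_{k+i}\dot y_{k+i}\\
&\le(1-a_{k+i})\dot x_{k+i-1}-\beta a_{k+i}y/72 .
\end{align*}
Since $\dot x_k=0$, we obtain $\dot x_{k+J}\le-\lambda X$ with $\lambda=\beta\eta z_0/(864\rho)$. Thus $X'\ge\lambda X|\zeta-\zeta^*|$, where $\zeta^*\in[1,2]$ minimizes $X'$. The claim follows with $C_2=4/\sqrt\lambda$.
\end{proof}

The next lemma provides a bounded correction that decreases while the momentum is small.

\begin{lem}\label{lem:psi}
There are $\G_\ell$-measurable variables $\psi_\ell\in[0,1]$ such that at a good hit, outside $E_\ell$ and for $Z\le z_0$,
\[
\psi'\le\psi+3C_1Z-cX^{\delta-\kappa}\one_{B_\ell}.
\]
\end{lem}
\begin{proof}
Put $\psi=1$ if $X=0$. By \eqref{eq:var}, $|x_{k+J}/x_k-1|\le C_1Z\le1/8$.

\emph{Case (i).} Here $K=K_0$. The sequence $e_s=y_s+K\bar\zeta_sx_s$ satisfies
\[
e_{s+1}=(1-\theta_s)e_s+K\bar\zeta_{s+1}(x_{s+1}-x_s).
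\]
Hence $|e_{k+J}|\le(1-\theta_k)|e_k|+2KC_1ZX$. Let $\psi=\min\{1,|e_k|/(4KX)\}$. If $\psi<1$, this gives $\psi'\le(1-\theta_k)\psi+3C_1Z$. If $\psi=1$, then $\psi'\le\psi$. On $B_\ell$, (G4) and $Kp=2M$ give $MX\le|e_k|\le3KX$, so $\psi\in[p/8,3/4]$. Finally, $\theta_k\ge X^{-\alpha r}\ge X^{\delta-\kappa}$ by (G1).

\emph{Case (ii).} Let $\phi(w)=\min\{1,\max\{0,\frac12+\frac w{4M}\}\}$, and let $\psi=\phi(w)$ with $w=y_k/x_k$. We have $|\phi(tw)-\phi(w)|\le|t-1|$ for all $w$ and all $t\in[1/2,2]$. Hence $\psi'\le\phi(\tilde w)+3C_1Z$, where
\[
\tilde w=y_{k+J}/x_k=P_{k,k+J}\,w-P_{k+1,k+J}\,\theta_kK\zeta .
\]
By (G1), $K\ge k^{(\nu-1)/r}$. Therefore $1-P_{k,k+J}\le k^{-1+o(1)}=o(\theta_kK)$. So $\tilde w\le w-\theta_kK/4$ if $w\ge-2M$. Since $\tilde w$ is increasing in $w$, we have $\tilde w\le-2M$ if $w<-2M$. Thus $\phi(\tilde w)\le\phi(w)$ in all cases, and on $B_\ell$ the decrease is at least $\min\{1/4,\theta_kK/(16M)\}$. Finally, $\nu-1-r=3\delta-\kappa-4\delta\kappa\ge2\delta-\kappa$. So (G1) gives $\theta_kK\ge X^{\nu-1-r-o(1)}\ge X^{\delta-\kappa}$.
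\end{proof}

We now follow the classical approach to transience through a negative power of the distance \cite{MPW}. Let $U_\ell=(1+\psi_\ell)X_\ell^{-1/2}$.

\begin{prop}\label{prop:drift}
Let $\kappa$ be small enough, in terms of $\eta,\sigma,\varepsilon,\beta$ only. At a good hit,
\begin{align}
\E[U'\one_{E_\ell^c}\mid\G_\ell]&\le U\big(1-cX^{-\nu\kappa}-cX^{\delta-\kappa}\one_{B_\ell}\big),\label{eq:drift}\\
\PP(E_\ell\mid\G_\ell)&\le\rho k^{-2}+CX^{-\kappa}\one_{B_\ell}.\label{eq:kill}
\end{align}
Moreover, if the next hit satisfies (G2), then it satisfies (G3).
\end{prop}
\begin{proof}
Put $C_3=\max\{5C_1,2C_2/z_0\}$. Outside $E_\ell$, the two lemmas give the following bounds.
\begin{itemize}
\item If $Z\le z_0$, then $U'/U\le1+C_3Z-cX^{\delta-\kappa}\one_{B_\ell}$.
\item If $z_0<Z\le z_1$, the average of $U'/U$ over $\zeta$ is at most $2C_2\le1+C_3Z$.
\item If $Z>z_1$, then $U'/U\le1/2$.
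\end{itemize}
Choose $\kappa$ with $C_3C_4\kappa\le1/8$ and $z_1^{-\kappa}\ge1/2$. Outside $B_\ell$, \eqref{eq:Z} bounds the conditional mean of $U'\one_{E_\ell^c}/U$ by
\[
1+C_3C_4\kappa b^\kappa-\tfrac12(b/z_1)^\kappa\le1-b^\kappa/8\le1-cX^{-\nu\kappa}.
\]
On $B_\ell$ we have $b\le3/X$, and only the first case contributes. The mean is then at most $1+X^{-\kappa}-cX^{\delta-\kappa}$. Since $X$ is large, \eqref{eq:drift} follows after decreasing $c$. The bound \eqref{eq:kill} follows from the law of $J$, from \eqref{eq:Z}, and from $b\le3/X$ on $B_\ell$.

It remains to check (G3) at the next hit. If $Z\le z_0$, then $(X'/X)^{2\nu}\ge(1-\beta/8)^4\ge1-5\beta/9$, and \eqref{eq:b} suffices. If $Z>z_0$, then $\rho^{1-J}\le\rho X^{-1/2}/z_0$, so
\[
\sqrt{v_{k+J}}\le3\sigma K_0(\rho/z_0)X^{\nu-1/2}\le3\sigma K_0(X/2)^{3\nu/4}\le3\sigma K_0(X')^\nu .
\]
The middle step uses $\nu<2$ and that $X$ is large. The last step uses (G2) at the next hit.
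\end{proof}

\subsection{Escape to infinity}
\begin{theo}\label{thm:sto}
Let $\eta\sigma<2\varepsilon$ and $\beta\in(0,1)$, and choose $\kappa,p,K_0$ as above. Let the schedule be admissible, and let Assumption \ref{ass:sto} hold. For AdamD on \eqref{eq:ridge} with $m_0=v_0=0$, the quantity
\[
\liminf_{|x_0|\to\infty}\ \PP\Big(\sup_k|x_k|=\infty\Big)
\]
equals $1$ if $\eta\sigma\ne\varepsilon$, and is at least $p$ if $\eta\sigma=\varepsilon$.
\end{theo}
\begin{proof}
Condition on $\G_{\ell_0}$, and suppose that hit $\ell_0$ is good with $X^*_{\ell_0}\le2Y$, where $Y=X_{\ell_0}$. Let $N$ be the first $\ell>\ell_0$ such that $E_{\ell-1}$ occurs or hit $\ell$ is not good. On $\{N=\infty\}$ the iterates are unbounded, by (G1).

Let $\tilde U_\ell=U_{\ell\wedge N}$, except that $\tilde U_\ell=0$ for $\ell\ge N$ if $E_{N-1}$ occurs. By \eqref{eq:drift} and Jensen's inequality, $\tilde U^s_\ell$ is a supermartingale for $0<s\le1$, and it satisfies \eqref{eq:drift} with $sc$ in place of $c$. Summing the decrements for $s=2\delta$ gives
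\begin{equation}\label{eq:sum}
\E\sum_{\ell_0\le\ell<N}\big(X_\ell^{-r}+X_\ell^{-\kappa}\one_{B_\ell}\big)\le CY^{-\delta}.
\end{equation}
We now bound each way in which $N$ can be finite.

\emph{The event $E_{N-1}$ occurs.} By \eqref{eq:kill}, \eqref{eq:sum} and $k_\ell\ge\ell-1$, this has probability at most $C/\ell_0+CY^{-\delta}$. In the remaining cases we assume that $E_{N-1}$ does not occur.

\emph{(G1) fails.} Let $V_\ell=k_{\ell\wedge N}\tilde U_\ell^{2r}$. For $\ell<N$, the Cauchy--Schwarz inequality and $4r\le1$ give
\[
\E[V_{\ell+1}\mid\G_\ell]\le V_\ell+(\E J^2)^{1/2}\,\E[\tilde U_{\ell+1}^{4r}\mid\G_\ell]^{1/2}\le V_\ell+CX_\ell^{-r}.
\]
Failure of (G1) means that $V_\ell>1$ for all $\ell\ge N$. By \eqref{eq:sum} and Markov's inequality, it has probability at most $2k_{\ell_0}Y^{-r}+CY^{-\delta}$.

\emph{(G2) fails.} Since $X^*_{\ell_0}\le2Y$, we then have $\max_{\ell_0\le\ell\le N}X_\ell>X_N^{4/3}$. So for some $i\ge0$, the sequence $X_\ell$ reaches the level $2^iY$ and then, by time $N$, falls below $(2^{i+1}Y)^{3/4}$. Apply the maximal inequality to $\tilde U$ from the first time that this level is reached. The probability for a given $i$ is at most
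\[
2(2^iY)^{-1/2}(2^{i+1}Y)^{3/8}\le3(2^iY)^{-1/8}.
\]
The sum over $i$ is at most $CY^{-1/8}\le CY^{-\delta}$.

\emph{(G3) or (G4) fails.} By Proposition \ref{prop:drift}, (G3) fails only together with (G2). A failure of (G4), at $\ell_0$ or later, lies in the event that $\bar\zeta_k<p$ for some $k\ge\ell_0-1$. This event does not depend on $x_0$, and its unconditional probability $\epsilon(\ell_0)$ tends to $0$ as $\ell_0\to\infty$.

It remains to check the state at hit $\ell_0$. Fix the sample sequence and let $|x_0|\to\infty$. Before the first hit $m=v=0$, so $X_1=|1-\bar a|^{k_1}|x_0|$. Thus $X_1\to\infty$ always if $\bar a\ne1$. If $\bar a=1$, this holds on the event $\{k_1=0\}$, which has probability $p$. For $k_1\le k<k_{\ell_0}$ we have
\[
\sqrt{v_{k+1}}\ge\rho^{k_1-k}\sqrt\beta\,\sigma K_0X_1^\nu ,
\]
and by induction $|m_{k+1}|+\sigma|x_k|=O(X_1^\nu)$. So these finitely many steps have length $O(1)$, and $X_\ell=X_1+O(1)$ for $\ell\le\ell_0$. For large $|x_0|$, conditions (G1)--(G3) and $X^*_{\ell_0}\le2Y$ therefore hold, and $Y\to\infty$.

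By Fatou's lemma, the $\liminf$ in the theorem is at least $1-C/\ell_0-\epsilon(\ell_0)$ if $\bar a\neq1$, and at least $p-C/\ell_0-\epsilon(\ell_0)$ if $\bar a=1$. Letting $\ell_0\to\infty$ finishes the proof.
\end{proof}

\section{Application: The Exact Range of Global Convergence}
The three theorems match for schedules that do not oscillate. This includes all admissible schedules with $\theta_k\sim ck^{-\alpha}(\log k)^{-\lambda}$.

\begin{theo}\label{thm:main}
Let $\eta\sigma<2\varepsilon$, $\beta\in(0,1)$ and $\nu\ge0$. Let the schedule be admissible, and suppose that $k\theta_k$ and $\log\theta_k/\log k$ have limits in $[-\infty,\infty]$. Then AdamD is globally convergent on $\cP_\nu$ if and only if
\[
\nu<1,\qquad\text{or}\qquad \nu=1\ \text{ and }\ k\theta_k\to0 .
\]
In all other cases there are a semialgebraic problem in $\cP_\nu$ with at most two variables, and an initial state with $m_0=v_0=0$, for which the iterates are unbounded with positive probability.
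\end{theo}
\begin{proof}
Sufficiency is Theorem \ref{thm:pos}. If $\nu\ge1$ and $\lim k\theta_k>0$, apply Theorem \ref{thm:det} and $\cP_1\subseteq\cP_\nu$. Suppose that $\nu>1$ and $k\theta_k\to0$. The limit of $\log\theta_k/\log k$ is then at most $-1$, and it cannot be smaller because $\sum\theta_k=\infty$. So Theorem \ref{thm:sto} applies in case (ii), with any rational exponent in $(1,\min\{\nu,1+\kappa/8\}]$.
\end{proof}

\section{Conclusion}
The guarantee for AdamD in \cite{DXT} extends to all sublinear growth rates under the same stepsize conditions. At linear growth, for the schedules of Theorem \ref{thm:main}, the requirement $\theta_k=o(1/\log k)$ must be replaced by $\theta_k=o(1/k)$. Beyond linear growth none of these schedules suffices. By Theorem \ref{thm:pos}(3), clipping the preconditioner from below restores the original range of schedules at linear growth.

We have not classified oscillating schedules. We also do not know whether the case $\nu>1$, $k\theta_k\to0$ has a finite-sum counterexample.

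\begin{thebibliography}{99}
\bibitem{Bai} Z. Bai, J. Zhao, Z. Zhou, Z.-Q. J. Xu and Y. Zhang. Towards understanding Adam convergence on highly degenerate polynomials. arXiv:2603.09581, 2026.
\bibitem{BP} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188:19--51, 2021.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.}, 20:119--154, 2020.
\bibitem{DGJR} S. Dereich, R. Graeber, A. Jentzen and A. Riekert. Asymptotic stability properties and a priori bounds for Adam and other gradient descent optimization methods. arXiv:2509.10476, 2025.
\bibitem{DXT} K. Ding, N. Xiao and K.-C. Toh. Adam-family methods with decoupled weight decay in deep learning. arXiv:2310.08858, 2023. Journal version: \emph{Trans. Mach. Learn. Res.}, 2025.
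\bibitem{vdDM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem{Fer} D. Ferbach, C. Paquette, G. Gidel, K. Everett and E. Paquette. Logarithmic-time schedules for scaling language models with momentum. arXiv:2602.05298, 2026.
\bibitem{HM} S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.
\bibitem{LH} I. Loshchilov and F. Hutter. Decoupled weight decay regularization. \emph{ICLR}, 2019.
\bibitem{MPW} M. Menshikov, S. Popov and A. Wade. \emph{Non-homogeneous Random Walks}. Cambridge University Press, 2017.
\bibitem{RKK} S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.
\bibitem{WN} B. Wang and N. Ning. On the convergence of continuous-time AdamW. arXiv:2611.20437, 2026.
\bibitem{WJ} X. Wang and M. Johansson. On uniform boundedness properties of SGD and its momentum variants. arXiv:2201.10245, 2022.
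\bibitem{XHT} N. Xiao, X. Hu and K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv:2307.10053.
\bibitem{Zhang} Y. Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. \emph{NeurIPS}, 2022.
\end{thebibliography}
\end{document}
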